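# Large-Batch Distributed Training Can Overfit Under Every Update Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known generalization bounds for distributed SGD on nonconvex losses grow either exponentially with the total step size or with the number of workers. We show that no server update rule avoids both effects. Suppose $p$ workers draw fresh samples from $n$ training examples at every update, and the server sees only the average of their gradients. Let $p$ be polynomially large in $n$, and let the server run any algorithm for up to order $n/\log n$ updates. We construct a bounded smooth problem in high dimension on which its excess test loss is at least a constant. On the same problem, SGD with a constant batch size nearly minimizes the test loss using $O((n/p)\log n)$ examples. We also show that, over a wide range of $\epsilon$, the best uniform stability of any such server that finds $\epsilon$-stationary points is $\Theta(\min\{1,p/(n\epsilon^2)\})$. Both lower bounds have versions for delayed gradients, in terms of the number of workers that share a model version.

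## I. Introduction

In data-parallel training, adding workers enlarges the batch, and large batches often give worse test performance [6]. Many remedies change the server's update rule or train for longer [7], [8].

Regatti, Tendolkar, Zhou, Gupta and Liang [1] analyzed the generalization of such a system, with $p$ workers and delayed gradients, on smooth nonconvex losses. Their first stability bound is exponential in the sum of the step sizes. Their second carries a factor $p/n$. They conclude with the hope of algorithms that keep the benefits of parallelism at no cost in generalization. We ask whether a different update rule can achieve this in their architecture.

The difficulty is that batches are resampled. The server sees a new average at every step, and it can combine many averages to cancel sampling noise. Lower bounds for full-batch methods [9] rely on the server seeing the same average forever, so they do not apply.

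### A. Our Contributions

We allow any adaptive, randomized server, with exact arithmetic and unlimited computation. This covers momentum, Adam, clipping, noise injection and delay-dependent learning rates.

Theorem 1 gives a problem that small-batch SGD solves in a vanishing fraction of an epoch, but that the large-batch server cannot solve in polynomially many epochs. If the server fits the training set, its generalization error is a constant.

Theorems 2 and 3 determine the optimal tradeoff between stationarity and stability in the synchronous case, up to constants. They show that the factor $p$ and the exponential in the bounds of [1] cannot both be removed.

To our knowledge, these are the first generalization lower bounds of this kind for all optimizers that use resampled minibatches.

### B. Related Work

**Distributed asynchronous SGD:** Convergence under arbitrary delays is studied in [20], [21]. Stability [3] was applied to SGD in [2], to minibatch SGD in [4], and to delayed SGD in [1]. Sharper bounds for delayed SGD on quadratics appear in [5]. These are upper bounds for particular algorithms.

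**Lower bounds on generalization:** The closest work is that of Amir, Carmon, Koren and Livni [9], which builds on [10]. They show that full-batch methods need $\Omega(\epsilon^{-4})$ iterations to reach excess risk $\epsilon$ on nonsmooth convex losses, whereas SGD needs $O(\epsilon^{-2})$. Our batches are resampled and may have size $n^\alpha$ for any fixed $\alpha\in(0,1)$. Our separation becomes exponential when the batch size is proportional to $n$. Chen, Jin and Yu [11] prove tradeoffs between stability and convergence for convex losses. The nonconvex lower bounds in [12], [13] count oracle calls and do not concern overfitting.

**Borrowed ideas:** Hiding a chain of stages by a random embedding comes from [13], [14]. Tying a useful direction to sampling artifacts comes from [9]. Penalties that vanish on the training set appear in [15], [16], and iterates that record the sample appear in [17]. The net argument in Proposition 1 follows a standard pattern [18], and the logarithmic cutoff in Proposition 2 is a standard device in analysis.

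## II. Problem Formulation and Preliminaries

Let $\mathcal S=(\mathbf z_1,\dots,\mathbf z_n)$ be drawn i.i.d. from $\mathcal D$. For $\mathbf w\in\mathbb R^d$, the empirical and population risks are
$$F_{\mathcal S}(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;\mathbf z_i),\qquad F(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal D}f(\mathbf w;\mathbf z).$$

### A. Distributed Asynchronous Training with an Arbitrary Server

There are $p\le n/2$ workers. As in [1], fix delays $0\le\tau(j,t)\le\min\{t,\bar\tau\}$. At update $t=0,\dots,T-1$ the server receives
$$\mathbf g_t=\frac1p\sum_{j=1}^p\nabla f(\mathbf w_{t-\tau(j,t)};\mathbf z_{\xi(j,t)}).$$
The indices $\xi(j,t)$ are independent and are not sent to the server. We consider two sampling schemes.

- **Sharded** [1]: the data is split into $p$ shards of size $m=n/p$, and worker $j$ samples uniformly from shard $j$.
- **Pooled** [4]: every worker samples uniformly from all $n$ examples.

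A *server* chooses each $\mathbf w_t$, and finally an output $\hat{\mathbf w}$, as measurable functions of the messages received so far and of its own random coins. It accesses $f$ only through these messages. The algorithm of [1] is the server $\mathbf w_{t+1}=\mathbf w_t-\gamma_t\mathbf g_t$.

At each update, the workers that have the same delay form a *cohort*. We use three parameters:

- $q$ is the smallest cohort size.
- $N\le(\bar\tau+1)T$ is the total number of cohorts over all updates.
- $n_q$ is the number of examples that $q$ workers can access. It equals $qm$ for sharded sampling and $n$ for pooled sampling.

In the synchronous case, $q=p$, $N=T$ and $n_q=n$.

### B. Stability and Generalization Error

The generalization error is $F(\hat{\mathbf w})-F_{\mathcal S}(\hat{\mathbf w})$. The absolute value of its expectation is at most [2]
$$\epsilon_{\rm stab}=\sup_{\mathcal S,\mathcal S',\mathbf z}\big|\mathbb E f(\hat{\mathbf w}_{\mathcal S};\mathbf z)-\mathbb Ef(\hat{\mathbf w}_{\mathcal S'};\mathbf z)\big|,$$
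where $\mathcal S$ and $\mathcal S'$ differ in one example.

We call $\mathbf w$ an *$\epsilon$-solution* of a function $\Phi$ if
$$\|\nabla\Phi(\mathbf w)\|\le\epsilon\quad\text{and}\quad\Phi(\mathbf w)\le\Phi(0)+1/4.$$
The second condition excludes distant plateaus of a bounded loss that lie well above the starting value.

## III. Limits of Generalization in Nonconvex Optimization

We use the loss class of Theorem 2 in [1], with constants normalized to one.

**Assumption 1.** Each $f(\cdot;\mathbf z)$ takes values in $[0,1]$, is $1$-Lipschitz, and has a $1$-Lipschitz gradient.

Fix $\alpha\in(0,1)$. Throughout, $c,C>0$ depend only on $\alpha$ and may change between occurrences.

**Assumption 2.** We have $q\ge n^\alpha$ and $N\le c\,n_q/\log n$ for a sufficiently small $c$. Moreover, $n\ge n_0(\alpha)$ and $d\ge d_0(n)$.

**Remark 1.** In the synchronous case this allows order $p/\log n$ epochs. Some limit on $N$ is natural. With pooled sampling, repeating one query indefinitely reveals the law of the batch average, which determines the law of a single gradient. Our $d_0(n)$ is extremely large, so the results limit dimension-free guarantees such as those of [1], [2].

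Our first proposition says that the server cannot isolate a few examples by linear algebra. Number the cohorts in time order, and let $\nu_k\in\mathbb R^n$ count how often cohort $k$ draws each index. A *cell* means a shard under sharded sampling, and a single index under pooled sampling.

**Proposition 1.** Let Assumption 2 hold. With probability at least $1-n^{-3}$, the following holds for all $\mathbf c\in\mathbb R^N$ with $\|\mathbf c\|_\infty=1$. At least $q/250$ cells contain an entry of $\sum_kc_k\nu_k$ of magnitude at least $n^{-7/\alpha}$.

The second proposition lets us hide directions from a server that receives exact gradients. Write $P_V$ for the orthogonal projection onto $V$.

**Proposition 2.** Let $\mathcal V$ be a finite family of subspaces of a Euclidean space. Let $g$ be $\beta$-smooth, with $\nabla g(V)\subseteq V$ for all $V\in\mathcal V$. For every $\eta>0$ there exist $\rho>0$ and a $(\beta+\eta)$-smooth function $\tilde g$ such that:

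1. $|\tilde g-g|\le\eta$, $\|\nabla\tilde g-\nabla g\|\le\eta$, and $\tilde g(0)=g(0)$.
2. The support of $\tilde g$ lies within distance $\eta$ of the support of $g$.
3. $\tilde g(x)=\tilde g(P_Vx)$ whenever $V\in\mathcal V$ and $\operatorname{dist}(x,V)<\rho$.

We can now state the main result.

**Theorem 1 (Overfitting under every update rule).** Let Assumption 2 hold. Suppose that sampling is pooled, or that it is sharded with $q=p$. For every server there are a loss satisfying Assumption 1 and a distribution $\mathcal D$ with the following properties.

1. One pass of SGD, with batch size at most $C$, over at most $C(n/q)\log n\le n$ examples returns $\mathbf w$ with
$$F(\mathbf w)\le\inf F+\frac{Cq}{n\log n}$$
with probability at least $0.9$.
2. With probability at least $1-C/n$, the server's output satisfies
$$F(\hat{\mathbf w})\ge\inf F+c.$$
3. On the same event, if $\hat{\mathbf w}$ is a $c\sqrt{q/(n\log n)}$-solution of $F_{\mathcal S}$, then
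$$F(\hat{\mathbf w})-F_{\mathcal S}(\hat{\mathbf w})\ge c.$$

For example, take $q=p=n/2$. Small-batch SGD then succeeds in $O(\log n)$ steps, while the server fails even with $cn/\log n$ resampled batches.

The loss consists of a sequence of stages. To pass a stage, the server must store a combination of the batch gradients seen at that stage. By Proposition 1, this combination involves $\Omega(q)$ examples. Repeated tensor squaring turns it into a record that names those examples.

Each example has an independent name at each stage, and no gradient shows names from two stages. The server therefore cannot arrange to record the same examples twice. After $O((n/q)\log n)$ stages, it has recorded all of them. The final descent direction is revealed only by unrecorded examples, so the server never sees it. Small batches record few examples and do see it.

The same construction gives a quantitative bound for both sampling schemes and every delay path allowed by Assumption 2.

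**Theorem 2 (Stability lower bound).** Let Assumption 2 hold and let $\epsilon^2\le c/\log n$. Suppose that a server returns an $\epsilon$-solution of $F_{\mathcal S}$ with probability at least $1/2$, for every dataset and every loss satisfying Assumption 1. Then for some such loss,
$$\epsilon_{\rm stab}\ge\frac cn\min\Big\{n_q,\ \frac q{\epsilon^2}\Big\}.$$

The following upper bound uses standard arguments [1], [2], [19]. We include it to show that the lower bounds are sharp.

**Theorem 3 (Upper bound).** Let Assumption 1 hold, let $T_\epsilon=\lceil100/\epsilon^2\rceil$, and suppose $p\ge100T_\epsilon$. There is a server that uses $(\bar\tau+1)T_\epsilon$ updates, returns an $\epsilon$-solution of $F_{\mathcal S}$ with probability at least $0.9$, and satisfies
$$\epsilon_{\rm stab}\le\frac1n\min\{pT_\epsilon,\ 2^{T_\epsilon+1}\}.$$

For synchronous servers within the update budget of Assumption 2, there are three consequences.

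- For $C(\log n)/p\le\epsilon^2\le c/\log n$, the optimal stability is $\Theta(\min\{1,p/(n\epsilon^2)\})$, and plain SGD attains it.
- A stability bound $\Lambda(\epsilon)/n$ that holds for all $p$ requires $\Lambda(\epsilon)=\exp(\Omega(\epsilon^{-2}))$. This follows by taking $p=n/2$ and $\log n\asymp\epsilon^{-2}$ in Theorem 2.
- Let $p\ge10\sqrt n$ and $\delta\le1$. At $\epsilon^2=200p/(\delta n)\le1$, SGD has expected generalization error at most $\delta$. At $\epsilon^2=cp/(n\log n)$, every server that finds an $\epsilon$-solution can be made to overfit.

## IV. Conclusion

When the server sees only averages of large random batches, smooth nonconvex learning has a worst-case generalization cost that no update rule removes within the budget above. Escaping it requires more structure in the loss, more information from the workers, or nearly as many updates as there are examples.

We have not proved Theorem 1 for sharded sampling with unequal delays, where we obtain only Theorem 2. Very small cohorts, moderate dimensions, and the logarithmic gap in the overfitting threshold also remain open.

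## Appendix: Proofs of Main Results

We prove the two propositions first. We then construct the loss, describe what a server can learn about it, and prove the theorems.

### A. Proof of Proposition 1

View each draw of cohort $k$ as a ball of weight $c_k$ thrown into one of $n$ bins.

*A fixed vector.* Suppose $\mathbf c$ has $h\ge1$ entries of magnitude at least $\lambda$. Call a bin *heavy* if its total weight has magnitude at least $\lambda/2$. We claim that
$$\Pr(\text{fewer than }q/250\text{ cells contain a heavy bin})\le e^{-\min\{hq,n_q\}/2000}.\tag{1}$$

We will mark $b$ balls whose weights have magnitude at least $\lambda$, and condition on all unmarked balls. Let $I$ be the set of bins that are heavy before the marked balls are thrown. A bin in $I$ that receives no marked ball stays heavy. A bin outside $I$ that receives exactly one becomes heavy.

A marked ball *collides* if it lands in $I$ or in the bin of an earlier marked ball. Among the marked balls that are not alone in a bin outside $I$, at least half collide.

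For pooled sampling, mark $b=\min\{hq,\lfloor n/100\rfloor\}$ balls, so that $b/4\ge q/250$. If fewer than $b/4$ bins end up heavy, then $|I|\le2b$ and at least $3b/8$ balls collide. When $|I|\le2b$, each ball collides with conditional probability at most $3b/n\le0.03$. The probability in (1) is therefore at most $2^b(0.03)^{3b/8}\le e^{-b/10}$.

For sharded sampling, let $h'=\min\{h,\max\{1,\lfloor m/32\rfloor\}\}$. Mark all balls of $h'$ cohorts with $|c_k|\ge\lambda$. Shard $j$ receives $b_j\le h'$ marked balls, and $b=\sum_jb_j\ge h'q$. Let $L_j$ indicate that shard $j$ ends with no heavy bin. Then $\Pr(L_j=1)\le2^{-b_j}$, for the following reasons.

- If $b_j=1$, then $I$ must contain exactly one bin of the shard, and the ball must hit it. This has probability at most $1/m\le1/2$.
- If $2\le b_j\le m/32$, then $I$ must contain at most $b_j$ bins of the shard, and at least $b_j/2$ balls must collide. This has probability at most $2^{b_j}(2b_j/m)^{b_j/2}\le2^{-b_j}$.

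The $L_j$ are independent, and $\mathbb E\,2^{b_jL_j}\le2-2^{-b_j}\le(3/2)^{b_j}$. If fewer than $q/4$ shards contain a heavy bin, then $\sum_jb_jL_j\ge3b/4$. By Markov's inequality, this has probability at most $(3/2)^b2^{-3b/4}\le e^{-b/10}$.

In both cases $b\ge\min\{hq,n_q\}/200$, which proves (1).

*All vectors.* Given $\|\mathbf c\|_\infty=1$, let $h_i$ count its entries of magnitude at least $\lambda_i=n^{-3i}$. Since $1\le h_i\le n$, some $0\le i\le2/\alpha$ satisfies $h_{i+1}\le n^{\alpha/2}h_i$.

Round $\mathbf c$ toward zero to multiples of $\lambda_{i+1}$. The rounded vector has $h_{i+1}$ nonzero entries, of which $h_i$ have magnitude at least $\lambda_i$. Rounding changes each bin's weight by at most $Np\lambda_{i+1}\le\lambda_i/4$.

By Assumption 2, the number of rounded vectors with given $(i,h_i)$ is at most
$$\exp\big(C\min\{n^{\alpha/2}h_i,N\}\log n\big)\le\exp\big(\min\{h_iq,n_q\}/4000\big).$$
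Apply (1) to each of them. The total failure probability is at most $(2/\alpha+1)ne^{-q/4000}\le n^{-3}$. Outside the failure event, the original vector has weight of magnitude at least $\lambda_i/4\ge n^{-7/\alpha}$ in the required number of cells. ∎

### B. Proof of Proposition 2

Close $\mathcal V$ under intersections, which preserves the hypothesis. Say that $g$ is *flat at $V$* if $g=g\circ P_V$ on a tube of positive radius around $V$. We process the subspaces in order of dimension. At each step we maintain invariance of all subspaces and flatness at those already processed.

Let $W$ be the next subspace, let $g$ be the current function, and let $\beta$ be its smoothness. Put $P=P_W$, $t=\|x-Px\|$ and $e=g\circ P-g$. Invariance gives $\nabla(g\circ P)(x)=\nabla g(Px)$. Hence
$$\|\nabla e\|\le\beta t,\qquad|e|\le\beta t^2/2.$$

Fix, for the rest of the paper, a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For small $r,\varepsilon>0$, define
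$$\lambda(x)=\theta(\varepsilon\log(r/t)),\qquad g^+=g+\lambda e,$$
with $\lambda=1$ on $W$. Then $\lambda=0$ for $t\ge r$, and $\lambda=1$ on a tube around $W$. So $g^+$ is flat at $W$. Also $\|\nabla\lambda\|=O(\varepsilon/t)$, $\|\nabla^2\lambda\|=O(\varepsilon/t^2)$, and
$$\nabla g^+(x)=(1-\lambda)\nabla g(x)+\lambda\nabla g(Px)+e\nabla\lambda.\tag{2}$$

This map is locally Lipschitz, and its derivative has norm at most $\beta(1+O(\varepsilon))$ almost everywhere. Thus $g^+$ is $\beta(1+O(\varepsilon))$-smooth. The value changes by $O(\beta r^2)$ and the gradient by $O(\beta r)$. The support grows by at most $r$, and the value at $0$ is unchanged.

It remains to check the other subspaces. If $V\supseteq W$ and $x\in V$, then all terms of (2) lie in $V$, because $\nabla\lambda$ is parallel to $x-Px$.

If $V\not\supseteq W$, then $W'=V\cap W$ has already been processed. On a tube around $W'$ we have $g(Px)=g(P_{W'}x)=g(x)$, so $e=0$ there. For small $r$, every point within $r$ of both $V$ and $W$ lies in this tube. Hence $g^+=g$ within distance $r$ of $V$. This preserves both invariance and flatness at $V$, and it covers every previously processed subspace.

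There are finitely many steps, so taking $r$ and $\varepsilon$ small enough at each step proves the proposition. ∎

### C. Construction of the Loss

Let $K=\lceil(20/\alpha)\log_2n\rceil$ and $M=n^52^n$. The number of stages $D$ satisfies $K<D\le n$ and is chosen later. Put $J=D-K$. Let $\kappa>0$ be a sufficiently small absolute constant.

*Spaces.* For a Euclidean space $W$, let $\mathrm{Sym}(W)\subseteq W\otimes W$ be the symmetric operators on $W$, with the Frobenius norm. For $s=1,\dots,D$, let $H_s$ be a Euclidean space with orthonormal basis $e_0,\dots,e_M$. Define
$$\mathcal X_0=\mathbb R,\qquad\mathcal X_s=\mathrm{Sym}(\mathcal X_{s-1}\otimes H_s),\qquad E=\bigoplus_{s=1}^D(H_s\oplus\mathcal X_s)\oplus\mathbb R.$$
Write $x=(u_1,X_1,\dots,u_D,X_D,\sigma)\in E$. Set $X_0=1$ and $v_s=X_{s-1}\otimes u_s$.

Given subspaces $V_s\subseteq H_s$, let $E(V_1,\dots,V_D)\subseteq E$ be obtained by replacing every $H_s$ by $V_s$ and setting $\sigma=0$.

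The space $\mathcal X_D$ is a subspace of $\bigotimes_sH_s^{\otimes2^{D-s+1}}$. So $X_D$ has coordinates $X_D(\omega)$ indexed by *records* $\omega=(\omega_1,\dots,\omega_D)$, where $\omega_s$ is a word of length $2^{D-s+1}$ over $\{0,\dots,M\}$.

*Examples.* An example $\mathbf z$ consists of *names* $z^1,\dots,z^D\in\{1,\dots,M\}$ and a type, which is *plain*, *trap* or *probe*. Put $a_s(\mathbf z)=e_0+e_{z^s}\in H_s$. A record *mentions* $\mathbf z$ if $z^s$ occurs in $\omega_s$ for some $s$. Define
$$\mathrm{hit}_{\mathbf z}(x)=\frac1D\sum_{\omega\text{ mentions }\mathbf z}X_D(\omega)^2,\qquad\mathrm{miss}_{\mathbf z}(x)=\frac{\|X_D\|^2}D-\mathrm{hit}_{\mathbf z}(x).$$
The penalty of an example is
$$Q_{\mathbf z}(x)=\begin{cases}0&\text{plain},\\ \kappa D\,\theta(\mathrm{miss}_{\mathbf z}(x))\,\big(1-\sin(\sigma/\sqrt D)\big)&\text{trap},\\ \kappa D\,\big(1-e^{-\mathrm{hit}_{\mathbf z}(x)}\big)&\text{probe}.\end{cases}$$
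Let $Q_*$ be the trap penalty with $\|X_D\|^2/D$ in place of $\mathrm{miss}_{\mathbf z}$.

Each of these quadratic forms $\ell$ satisfies $\|\nabla\ell\|\le2\sqrt{\ell/D}$ and $\|\nabla^2\ell\|\le2/D$. Hence every penalty has gradient $O(\kappa\sqrt D)$ and Hessian $O(\kappa)$.

*Wells.* Let $r_s=1$ for $s<D$, and let $r_D=\sqrt D$. On $\mathcal X_s$ define
$$\varphi_s(X)=\max_{Y\succeq0,\ \|Y\|\le r_s}\big\{\langle X,Y\rangle-\tfrac14\|Y\|^2\big\},\qquad G_s(X)=\tfrac12\|X\|^2-\varphi_s(X).$$
The gradient of $\varphi_s$ is the projection of $2X$ onto the constraint set. It is $2$-Lipschitz and has norm at most $r_s$.

Let $X_+$ be the positive part of $X$, and let $\Sigma_s=\{Y\succeq0:\|Y\|=r_s\}$. Direct computation gives two cases.

- If $\|X_+\|\le r_s/2$, then $\nabla G_s(X)=X-2X_+\preceq0$ and $G_s(X)\ge-r_s^2/8$.
- Otherwise, $\nabla G_s(X)=X-r_sX_+/\|X_+\|$ and $G_s(X)=-r_s^2/4+\frac12\|\nabla G_s(X)\|^2$.

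In both cases,
$$\|\nabla G_s(X)\|=\operatorname{dist}(X,\{0\}\cup\Sigma_s).\tag{3}$$

*Gates.* Define
$$\delta_s(x)=\sum_{1\le j<s}(\|X_j\|^2-1)^2+\|X_s\|^2+\|u_s\|^2,\qquad\chi_s=1-\theta(2\delta_s).$$
On the support of $\chi_s$ we have $\delta_s\le1/4$. There $\|X_s\|\le1/2$, while $\|X_j\|^2\ge1/2$ for $j<s$. So different gates have supports at distance more than $1/5$. On the same support, $\|\nabla\delta_s\|^2\le24\delta_s$, and $\nabla^2\delta_s$ is block diagonal with bounded blocks. Thus the first two derivatives of $\chi_s$ are $O(1)$.

For vectors $a_s\in H_s$ with $1\le\|a_s\|\le\sqrt2$, put
$$g(x)=\sum_s\varphi_s(X_s)+\kappa\sum_s\chi_s(x)\langle X_s,v_sv_s^\top\rangle,$$
$$\Phi_a(x)=\tfrac12\|x\|^2-g(x)-\kappa\sum_s\chi_s(x)\langle u_s,a_s\rangle.$$
Any average of vectors $a_s(\mathbf z)$ is an admissible $a_s$. Since at most one gate is active, the gated terms together have value, gradient and Hessian $O(\kappa)$.

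**Lemma 1.** Let $\Phi$ be $\Phi_a$ or $\Phi_a+Q_*$, and let $c_1=\kappa^3/30$. If $\|\nabla\Phi(x)\|\le c_1$, then $\operatorname{dist}(X_s,\Sigma_s)\le1/10$ for every $s$.

*Proof.* The $X_D$-gradient of $Q_*$ vanishes unless $\frac12\sqrt D\le\|X_D\|\le\frac34\sqrt D$. In that range, (3) gives $\|\nabla G_D\|\ge\sqrt D/4$, which the other terms, of size $O(\kappa\sqrt D)$, cannot cancel. So $Q_*$ affects only the $\sigma$-component of $\nabla\Phi(x)$. By (3),
$$\sum_s\Big(\|u_s\|^2+\operatorname{dist}(X_s,\{0\}\cup\Sigma_s)^2\Big)\le(c_1+O(\kappa))^2\le1/100.$$

Suppose that some $s$ has $\|X_s\|\le1/10$, and take the first such $s$. Then $\delta_s\le2.1^2/100<1/8$. Near $x$, therefore, $\chi_s=1$ and all other gates vanish.

The $u_s$-component of $\nabla\Phi$ is $u_s-\kappa a_s$ plus a term of norm at most $2\kappa\|X_s\|\|X_{s-1}\|^2\|u_s\|\le\|u_s\|$. Hence $\|u_s\|\ge\kappa/4$, and so $\|v_s\|\ge\kappa/5$.

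The $X_s$-component is $\nabla G_s(X_s)-\kappa v_sv_s^\top\preceq-\kappa v_sv_s^\top$. Its norm is at least $\kappa^3/25>c_1$, a contradiction. ∎

*Flattening.* The gradients of $g$ and of each $\chi_s$ preserve every subspace $E(V_1,\dots,V_D)$. Indeed, they are formed by scaling blocks, taking positive parts, and taking tensor products and contractions.

These functions are also invariant under the finite group $\Gamma$ that permutes the names $1,\dots,M$ separately at each stage. This group acts orthogonally on $E$.

Let $\mathcal V$ consist of all $E(V_1,\dots,V_D)$ in which each $V_s$ is spanned by averages of at most $p$ vectors $e_0+e_i$, with repetition allowed and with $V_s=\{0\}$ included. This family is finite and $\Gamma$-invariant. Apply Proposition 2 with $\eta=n^{-3}$ to $g$ and to each $\chi_s$, and average the results over $\Gamma$.

We obtain $\Gamma$-invariant functions $\tilde g$ and $\tilde\chi_s$ that satisfy the proposition with a common $\rho\le n^{-3}$. The supports of the $\tilde\chi_s$ are still separated. Define
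$$h_{\mathbf z}(x)=\tilde g(x)+\kappa\sum_s\tilde\chi_s(x)\langle u_s,a_s(\mathbf z)\rangle-Q_{\mathbf z}(x).$$
For small $\kappa$, this function is $4$-smooth and $3\sqrt D$-Lipschitz, and $h_{\mathbf z}(0)=0$.

*Embedding.* Let $U:E\to\mathbb R^d$ be a linear isometry, and let $R=1000\sqrt D$. Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{r,(4-r)_+\}$. Let $\zeta$ be a nonincreasing $C^1$ function that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, with $|\zeta'|\le2$ and with $\zeta'$ being $4$-Lipschitz. The loss is
$$f(\mathbf w;\mathbf z)=\frac16\Big[1+\psi(\|\mathbf w\|)-\zeta(\|\mathbf w\|)R^{-2}h_{\mathbf z}(x)\Big],\qquad x=RU^\top\mathbf w.\tag{4}$$

As a function of $\mathbf w$, the term $R^{-2}h_{\mathbf z}(x)$ is $4$-smooth and $0.003$-Lipschitz, and it vanishes at $0$. So the bracket lies in $[0,6]$, is $6$-Lipschitz and is $6$-smooth. Assumption 1 follows.

If $\|\mathbf w\|>2$, then $f(\mathbf w;\mathbf z)>f(0;\mathbf z)+1/4$. Every $\epsilon$-solution therefore has $\|\mathbf w\|\le2$. On that ball, with $\mathbf w^\perp=\mathbf w-UU^\top\mathbf w$,
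$$6R^2f=R^2+\tfrac12\|R\mathbf w^\perp\|^2+\tfrac12\|x\|^2-h_{\mathbf z}(x),\qquad6R\nabla f=R\mathbf w^\perp+U\big(x-\nabla h_{\mathbf z}(x)\big).\tag{5}$$
Here $\frac12\|x\|^2-h_{\mathbf z}$ equals $\Phi_{a(\mathbf z)}+Q_{\mathbf z}$ up to $O(n^{-3})$, in both value and gradient. Put $\epsilon_D=c_1/(12R)$, which is of order $D^{-1/2}$.

**Lemma 2.** Let $\mathcal D$ be uniform on trap examples. For every $U$:

(a) $\mathbb E_{\mathbf z}\|\nabla f(\mathbf w;\mathbf z)-\nabla F(\mathbf w)\|^2\le C/D$ for all $\mathbf w$.

(b) Every $\epsilon_D$-solution of $F$ satisfies $F\le\inf F+C/D$.

(c) If $\|\mathbf w\|>2$ or $|\sigma|\le1$, then $F(\mathbf w)\ge\inf F+c$.

*Proof.* A record has fewer than $2^{D+1}$ letters. Hence, for $\|x\|\le3R$,
$$\mathbb E_{\mathbf z}\mathrm{hit}_{\mathbf z}=O(n^{-5}),\qquad|Q_{\mathbf z}-Q_*|\le CD\,\mathrm{hit}_{\mathbf z},\qquad\|\nabla Q_{\mathbf z}-\nabla Q_*\|\le C\sqrt{D\,\mathrm{hit}_{\mathbf z}}.\tag{6}$$
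Since $\mathrm{hit}_{\mathbf z}=O(1)$ on this ball, the part of $h_{\mathbf z}$ that depends on $\mathbf z$ has value and gradient $O(1)$ in mean square. Together with (4), this proves (a).

By (5) and (6), for $\|\mathbf w\|\le2$,
$$6R^2F=R^2+\tfrac12\|R\mathbf w^\perp\|^2+\Psi(x)+O(1),\qquad\Psi=\sum_s\big(\tfrac12\|u_s\|^2+G_s(X_s)\big)+\tfrac12\sigma^2+Q_*.$$

Let $k(t)=t^2/2+\kappa(1-\sin t)$. This function is $\frac12$-strongly convex, and its minimum $\mu$ satisfies $\mu\le k(\kappa)\le\kappa-\kappa^2/4$. Consider the part of $\Psi$ that involves $(X_D,\sigma)$.

- If $\|X_D\|\le\frac34\sqrt D$, it is at least $-D/4+D/32$.
- Otherwise, it equals $G_D(X_D)+Dk(\sigma/\sqrt D)$.

Its minimum is therefore $-D/4+\mu D$, and $\Psi$ has a minimizer of norm at most $R$. When $|\sigma|\le1$, both cases exceed this minimum by at least $\kappa^2D/5$. This proves (c) on the ball, and the case $\|\mathbf w\|>2$ was noted above.

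At an $\epsilon_D$-solution, (5) and (6) give $\|R\mathbf w^\perp\|\le c_1$ and $\|\nabla(\Phi_a+Q_*)(x)\|\le c_1$, where $a=\mathbb E\,a(\mathbf z)$. By Lemma 1, each $X_s$ is within $1/10$ of $\Sigma_s$. So all gates vanish near $x$, and $\Phi_a+Q_*=\Psi$ there. The formula for $G_s$ and the strong convexity of $k$ give $\Psi(x)-\min\Psi\le\|\nabla\Psi(x)\|^2\le c_1^2$. This proves (b). ∎

### D. What the Server Can Learn

Fix the server's coins, and fix a dataset of plain or trap examples whose names are distinct within each stage. Draw $U$ uniformly at random.

We strengthen the server by giving it each cohort's average gradient separately. It then makes adaptive queries $\mathbf w^1,\dots,\mathbf w^N$, which are answered using independent batches $B_1,\dots,B_N$. Write $\mathbf w^{N+1}$ for its output, and put $x_k=RU^\top\mathbf w^k$.

We define an *ideal run*, using the same $U$ and the same batches. Start with $V_s=\{0\}$ for all $s$. At step $k$, let $P$ project onto the current $E(V_1,\dots,V_D)$, and proceed as follows.

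1. Set $\bar x_k=Px_k$ if $\|\mathbf w^k\|\le3$, and $\bar x_k=0$ otherwise. For $k=N+1$, stop here.
2. Let $s_k$ be the stage with $\bar x_k\in\operatorname{supp}\tilde\chi_{s_k}$. If there is none, let $s_k=1$.
3. Let $y_k$ be the average of $a_{s_k}(\mathbf z_i)$ over $i\in B_k$.
4. Answer with the gradient of (4) at $\mathbf w^k$, with $h_{\mathbf z}$ replaced by
$$x\mapsto\tilde g(Px)+\kappa\tilde\chi_{s_k}(Px)\langle u_{s_k},y_k\rangle.\tag{7}$$
5. Replace $V_{s_k}$ by $V_{s_k}+\mathbb Ry_k$.

Call a record *rich* if, for every $s\le J$, the word $\omega_s$ contains names of training examples from at least $q/250$ cells.

Let $\mathcal G$ be a group of permutations of $\{1,\dots,n\}$ that preserves the law of every batch. For $\pi\in\mathcal G^D$, let $\gamma_\pi\in\Gamma$ send $z_i^s$ to $z^s_{\pi_s(i)}$ and fix all other names.

**Lemma 3.** The ideal run has the following properties when $d\ge d_0(n)$.

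(a) With probability at least $1-n^{-3}$, we have $\|x_k-\bar x_k\|<\rho$ for all $k\le N+1$ with $\|\mathbf w^k\|\le3$. On this event the real and ideal runs coincide, provided that $\mathrm{miss}_{\mathbf z_i}(\bar x_k)\le1/5$ for all $k$ and all trap examples $\mathbf z_i$.

(b) With probability at least $1-n^{-3}$, for every $k$, the records that are not rich carry at most a fraction $n^{-3}$ of the squared norm of the $X_D$-block of $\bar x_k$.

(c) For each $\pi\in\mathcal G^D$, the pairs $(\mathbf w^k,\gamma_\pi\bar x_k)$ and $(\mathbf w^k,\bar x_k)$ have the same law.

*Proof.* (a) Each ideal answer depends on $U$ only through its restriction to the updated space $E(V_1,\dots,V_D)$. The update is determined by the past and by $B_k$, which is independent of $U$.

Condition on the past batches and on the restriction of $U$ to the current space. By induction, the rest of $U$ is a uniform isometry into the orthogonal complement of the known image. The query $\mathbf w^k$ is fixed by this conditioning. So when $\|\mathbf w^k\|\le3$,
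$$\mathbb E\|x_k-\bar x_k\|^2\le\frac{9R^2\dim E}{d-\dim E}.$$
Neither $\rho$ nor $E$ depends on $d$. Markov's inequality and a union bound prove the first claim.

Under the stated proviso, $\mathrm{miss}_{\mathbf z_i}(x_k)<1/4$ for every trap example, so all training penalties vanish near $x_k$. By flatness, the batch average of $h_{\mathbf z}$ equals (7) near $x_k$. When $\|\mathbf w^k\|>3$, the answer does not depend on $h_{\mathbf z}$ at all. The two runs therefore agree by induction.

(b) Assume the event of Proposition 1. Identify the stage-$s$ names of the training examples with their indices. Up to scaling, a nonzero $y\in V_s$ equals $\sum_kc_k(|B_k|e_0+\nu_k)$ with $\|\mathbf c\|_\infty=1$. In particular, $\|y\|\le2Np\le n^2$.

Let $\Pi$ be the coordinate projection onto $e_0$ and a collection of fewer than $q/250$ cells. Proposition 1 gives
$$\|\Pi y\|^2\le(1-n^{-18/\alpha})\|y\|^2\qquad\text{for all }y\in V_s.$$

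The $X_D$-block of $\bar x_k$ lies in $\bigotimes_sV_s^{\otimes2^{D-s+1}}$, and operator norms multiply under tensor products. Fix $s\le J$. The records whose word $\omega_s$ uses only letters kept by $\Pi$ then carry a fraction at most
$$(1-n^{-18/\alpha})^{2^K}\le e^{-n^2}.$$
Summing over at most $n$ stages and $2^n$ collections of cells proves (b).

(c) Put $U'=U\gamma_\pi^{-1}$ and $B'_k=\pi_{s_k}(B_k)$. The stage $s_k$ is determined by $U$ and $B_1,\dots,B_{k-1}$. Hence $(U',B'_1,\dots,B'_N)$ has the same law as $(U,B_1,\dots,B_N)$.

Run the ideal process on the primed inputs, and suppose that its earlier answers agree with the original ones. It then makes the same query, and
$$P'=\gamma_\pi P\gamma_\pi^{-1},\qquad\bar x'_k=\gamma_\pi\bar x_k,\qquad s'_k=s_k,\qquad y'_k=\gamma_\pi y_k.$$
Since $\tilde g$ and $\tilde\chi_s$ are $\Gamma$-invariant, (7) is the same function of $\mathbf w$ in both runs. So the next answers agree too, and induction proves (c). ∎

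### E. Proof of Theorem 1

Take $J=\lceil750(n/q)\log n\rceil$. Then $D=J+K$ has order $(n/q)\log n$, which is $o(n)$. Let $\mathcal D$ be uniform on trap examples.

*Part 1.* By Lemma 2(a), a sufficiently large constant batch of fresh examples has gradient variance at most $1/(100T_{\epsilon_D})$. The SGD estimate (8) below gives an $\epsilon_D$-solution of $F$ with probability at least $0.9$, using $O(D)$ examples. Lemma 2(b) then gives Part 1, for every $U$.

*Part 2.* The names in $\mathcal S$ are distinct within each stage, except with probability at most $Dn^2/M$. Condition on such a dataset.

For pooled sampling, let $\mathcal G$ contain all permutations. For sharded sampling with $q=p$, let it contain all permutations that map shards onto shards. In both cases $\mathcal G$ is transitive and preserves the law of each batch.

Draw $\pi\in\mathcal G^D$ uniformly and independently of everything else. A fixed rich record, renamed by $\gamma_\pi$, fails to mention $\mathbf z_i$ with probability at most
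$$\Big(1-\frac q{250n}\Big)^J\le n^{-3}.$$
Since $\|\bar x_k\|^2/D\le9\cdot10^6$, Lemma 3(b) and (c) give
$$\mathbb E\,\mathrm{miss}_{\mathbf z_i}(\bar x_k)=\mathbb E\,\mathrm{miss}_{\mathbf z_i}(\gamma_\pi\bar x_k)=O(n^{-3}).$$

There are at most $n^2$ pairs $(i,k)$. So with probability $1-O(1/n)$, all these values are at most $1/5$ and the event in Lemma 3(a) holds. The real run then equals the ideal run. By averaging, some fixed $U$ achieves this probability.

On this event, either $\|\hat{\mathbf w}\|>2$, or the output has $|\sigma|<\rho$, because $\bar x_{N+1}$ has $\sigma=0$. Lemma 2(c) proves Part 2.

*Part 3.* On the same event, suppose that $\hat{\mathbf w}$ is an $\epsilon_D$-solution of $F_{\mathcal S}$. All training penalties vanish near the output. So (5) and Lemma 1, with $a$ equal to the training average, give $\|X_D\|\ge\sqrt D-1/10$.

Since $|\sigma|<\rho$, (6) gives $\mathbb E_{\mathbf z}Q_{\mathbf z}(x)=\kappa D-O(1)$. The other terms of $h_{\mathbf z}$ vary by $O(1)$ between examples. Hence
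$$F(\hat{\mathbf w})-F_{\mathcal S}(\hat{\mathbf w})\ge\frac{\kappa D-O(1)}{6R^2}\ge c.$$
Finally, $\epsilon_D\ge c\sqrt{q/(n\log n)}$. ∎

### F. Proof of Theorem 2

Let $D\le n$ be the largest integer with $\epsilon_D\ge\epsilon$. The hypothesis on $\epsilon$ ensures $D\ge2K$, so $J\ge c\min\{n,\epsilon^{-2}\}$.

Let $\mathcal S$ consist of plain examples, where $\mathbf z_i$ has name $i$ at every stage. Form $\mathcal S^{(i)}$ by changing all names of $\mathbf z_i$ to $n+1$. Let $\mathbf z_i^*$ be the probe example with the names of $\mathbf z_i$, and define
$$\Delta_i(\mathbf w)=f(\mathbf w;\mathbf z_i^*)-f(\mathbf w;\mathbf z_i)=\frac{\kappa\,\zeta(\|\mathbf w\|)}{6\cdot10^6}\big(1-e^{-\mathrm{hit}_{\mathbf z_i}(x)}\big).$$
For each $U$, applying stability at these two test examples gives
$$\mathbb E\Delta_i(\hat{\mathbf w}_{\mathcal S})-\mathbb E\Delta_i(\hat{\mathbf w}_{\mathcal S^{(i)}})\le2\epsilon_{\rm stab}.$$

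From now on, expectations also include $U$. By Lemma 3(a), passing to the ideal run and replacing $x$ by $\bar x=\bar x_{N+1}$ changes each expectation by $O(n^{-3})$. On $\mathcal S^{(i)}$ we have $\mathrm{hit}_{\mathbf z_i}(\bar x)=0$. So the second expectation is $O(n^{-3})$.

On $\mathcal S$, let $A$ be the event that the ideal output has norm at most $2$ and that the $X_D$-block of $\bar x$ has squared norm in $[D/2,2D]$. The hypothesis on the server, Lemma 1 and Lemma 3(a) give $\Pr(A)\ge1/2-n^{-3}$. This event is unchanged by renaming.

We next count the training examples mentioned by a rich record after a uniform renaming $\gamma_\pi$.

- For pooled sampling, let $\mathcal G$ contain all permutations. Each example is mentioned with probability at least $1-(1-q/(250n))^J$.
- For sharded sampling, let $\mathcal G$ permute indices within each shard. Suppose the record meets shard $j$ in $t_j$ of the first $\min\{J,m\}$ stages. Each example of that shard is then mentioned with probability at least $1-(1-1/m)^{t_j}\ge t_j/(2m)$. Richness gives $\sum_jt_j\ge\min\{J,m\}\,q/250$.

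In both cases, the expected number of mentioned examples is at least $\min\{Jq,n_q\}/500$. By Lemma 3(b) and (c),
$$\mathbb E\Big[\mathbf 1_A\sum_i\mathrm{hit}_{\mathbf z_i}(\bar x)\Big]\ge c\min\{Jq,n_q\}.$$

On $A$, we have $\zeta=1$ and $\mathrm{hit}_{\mathbf z_i}(\bar x)\le2$. Also $1-e^{-t}\ge t/3$ on $[0,2]$, and $\Delta_i\ge0$ everywhere. Averaging over $i$ gives
$$2\,\mathbb E_U\epsilon_{\rm stab}\ge\frac cn\min\{Jq,n_q\}-O(n^{-3}).$$
Some $U$ attains at least this average, which proves the theorem. ∎

### G. Proof of Theorem 3

Let $\Phi:\mathbb R^d\to[0,1]$ be $1$-smooth, and iterate $\mathbf w_{t+1}=\mathbf w_t-\mathbf g_t$ from $\mathbf w_0=0$. Smoothness gives
$$\Phi(\mathbf w_{t+1})\le\Phi(\mathbf w_t)-\tfrac12\|\nabla\Phi(\mathbf w_t)\|^2+\tfrac12\|\mathbf g_t-\nabla\Phi(\mathbf w_t)\|^2.$$
Suppose $\mathbb E\|\mathbf g_t-\nabla\Phi(\mathbf w_t)\|^2\le1/(100T_\epsilon)$. Choose $\hat{\mathbf w}$ uniformly among the first $T_\epsilon$ iterates. Summing the inequality gives
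$$\mathbb E\|\nabla\Phi(\hat{\mathbf w})\|^2\le0.03\epsilon^2,\qquad\mathbb E\big[\Phi(\hat{\mathbf w})-\Phi(0)\big]_+\le1/200.\tag{8}$$
By Markov's inequality, $\hat{\mathbf w}$ is an $\epsilon$-solution of $\Phi$ with probability at least $0.9$.

The server applies this iteration to $F_{\mathcal S}$. It holds each model for $\bar\tau+1$ updates and uses only the last of these messages, which every worker computes at the current model. Under either sampling scheme, that message is unbiased and has variance at most $1/p$. So (8) applies.

For stability, couple the runs on two neighboring datasets. They agree unless a used message contains the differing index, which has probability at most $pT_\epsilon/n$. Since $f\in[0,1]$, this gives the first bound.

For the second bound, the differing index is drawn $p/n$ times per message in expectation. So the distance $d_t$ between the two runs satisfies $\mathbb Ed_{t+1}\le2\,\mathbb Ed_t+2/n$. Hence $\mathbb Ed_t\le2^{t+1}/n$, and Lipschitz continuity completes the proof. ∎
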